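# A Direct Proof of the Landscape Theorem for Randomized Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai and Lee proved that, for a wide two-layer network trained with random signs and an $\ell_{2,4}$ penalty, every second-order stationary point has small norm and competes with the best quadratic Taylor model. Their proof establishes a landscape inequality for the quadratic model, transfers it to the network by comparing the values, gradients and Hessians of two risks, and confines all stationary points to a ball in which the transfer is valid.

We prove the same theorem without these three stages. We apply convexity at the output of the network itself, after which the trapezoid rule supplies the approximation that is needed. The resulting inequality holds on the whole parameter space, and the penalty absorbs its error. The proof is elementary and has explicit constants. It also shows that the width condition in the theorem need not depend on the input dimension.

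## 1 Introduction

Wide neural networks are often analyzed through their linearization at initialization, which leads to the neural tangent kernel (NTK) of Jacot et al. (2018). Guarantees obtained this way are those of a kernel method. Bai and Lee (2020) reached the next term of the Taylor expansion by multiplying the displacement of each neuron by a random sign. This suppresses the linear term and preserves the quadratic one.

Their main theorem (Theorem 4, "Optimization of $L_\lambda$") says that the resulting non-convex problem has no bad second-order stationary points. If a quadratic model of norm at most $B_\star$ has loss at most $\mathsf{OPT}$, then every such point has regularized loss at most $(1+\gamma)\mathsf{OPT}+\varepsilon$ and norm $O(B_\star)$.

Most of the original proof is spent comparing the network risk $L$ with the risk $L^Q$ of the quadratic model. Five lemmas bound the quadratic model, its distance from the network, and the differences between the values, gradients and Hessians of the two risks. The comparison is made on a ball, so a further argument must place every stationary point in that ball.

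This paper shows that the two landscapes need not be compared. Let $g(W)$ be the output of the randomized network on one example, and let $q$ be the output of the reference quadratic model. There is a differential operator $\mathcal A$, whose value on any function is non-negative at that function's second-order stationary points, such that

$$
\mathcal A g\approx 2(q-g).
$$

The chain rule and convexity then give

$$
\mathcal A\,\ell(y,g)\approx 2\ell'(y,g)(q-g)\le 2\big(\ell(y,q)-\ell(y,g)\big).
$$

Here $\ell'$ is evaluated at a single point, and the quadratic model enters only through the number $q$. It is never differentiated or evaluated at the current weights.

Our contributions are the following.

- We prove a landscape inequality for the network risk directly, at every weight matrix (Section 4.1). This replaces the analysis of $L^Q$ and the five comparison lemmas.
- We deduce the theorem of Bai and Lee by maximizing a polynomial in one variable, with no localization step (Section 4.2).
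- We record two by-products: the result holds for approximate stationary points, and for every power $p\ge4$ in the penalty (Section 5).

Appendices A and B contain the entire proof of the main theorem and use no result from the literature.

### 1.1 Prior work

**Randomization and quadratic approximation.** Allen-Zhu et al. (2019) combined random signs, an $\ell_{2,4}$ penalty, weight decay and second-order descent to learn three-layer networks. Bai and Lee (2020) developed the two-layer theory considered here. We retain two ingredients of their proof: the combination of gradient and Hessian that we call $\mathcal A$, and the estimate for the penalty, which is reproved as Lemma 3. Their generalization and expressivity theorems are separate results, which we do not revisit.

**Later landscape results.** Chen et al. (2020) prove an analogous theorem with a fourth-power penalty. It concerns the quadratic model alone, so the passage to the network does not arise. Nichani et al. (2022) treat a network whose linear and quadratic terms are both active. They again localize stationary points, analyze the Taylor model and couple the two landscapes. We know of no earlier proof of the theorem for the network that avoids these stages.

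**Convexity and homogeneity.** Pairing a convex loss with a homogeneous model is a standard idea in landscape analysis (Haeffele and Vidal, 2015; Du and Lee, 2018; Soltanolkotabi et al., 2019). Applying convexity at the actual network output is familiar from first-order analyses in the NTK regime (Cao and Gu, 2019; Ji and Telgarsky, 2020). Our argument is a second-order version of this device, with the trapezoid rule in place of exact homogeneity. The notation $\mathcal A,\Gamma$ and the accompanying chain rule come from the calculus of diffusion operators (Bakry et al., 2014).

## 2 Preliminaries

**Problem setup.** Fix examples $(x_i,y_i)_{i\le n}$ with $x_i\in\mathbb R^d$ and $\|x_i\|_2=B_x$, and write $\mathbb E_{\mathcal D}$ for the average over them. The loss $\ell(y,z)$ is non-negative and twice continuously differentiable in $z$, with

$$
|\ell'|\le1\qquad\text{and}\qquad 0\le\ell''\le1.
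$$

**Two-layer network and quadratic model.** Given initial weights $W_0=[w_{0,1},\dots,w_{0,m}]$, fixed signs $a_r\in\{\pm1\}$ and a displacement $W=[w_1,\dots,w_m]\in\mathbb R^{d\times m}$, set

$$
f_{W_0+W}(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma\big((w_{0,r}+w_r)^\top x\big),\qquad
f^Q_W(x)=\frac1{2\sqrt m}\sum_{r=1}^m a_r\,\sigma''(w_{0,r}^\top x)\,(w_r^\top x)^2 .
$$

**Assumption A (Activation).** We have $\sigma\in C^2(\mathbb R)$. For a constant $C>0$, the function $\sigma''$ is $C$-Lipschitz and $|\sigma'(t)|\le Ct^2$ for all $t$.

All of these conditions are among the hypotheses of Bai and Lee. Their bound on $\ell'''$ is not needed, and their condition $\ell(y,0)\le1$ appears only in Corollary 6.

**Symmetric initialization.** The neurons form $m/2$ pairs. The two members of a pair have opposite signs $a_r$ and share an initial weight, drawn from $\mathsf N(0,B_x^{-2}I_d)$ independently across pairs. Our proof uses the initialization only through the identity $f_{W_0}\equiv0$ and the number

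$$
K:=\max_{r\le m,\ i\le n}|w_{0,r}^\top x_i| .
$$

Bai and Lee assume throughout that $\max_r B_x\|w_{0,r}\|_2=\widetilde O(\sqrt d)$, which gives $K=\widetilde O(\sqrt d)$. Alternatively, a union bound over $mn/2$ standard Gaussian variables gives

$$
K\le\sqrt{2\log(mn/\delta)}\quad\text{with probability at least }1-\delta. \tag{1}
$$

**Randomized risk.** Let $\Sigma$ be an $m\times m$ diagonal matrix of independent uniform signs. The randomized risk, its regularized version and the quadratic risk are

$$
L(W)=\mathbb E_{\Sigma,\mathcal D}\,\ell\big(y,f_{W_0+W\Sigma}(x)\big),\qquad
L_\lambda(W)=L(W)+\lambda\|W\|_{2,4}^8,\qquad
L^Q(W)=\mathbb E_{\mathcal D}\,\ell\big(y,f^Q_W(x)\big).
$$

These expectations are finite averages, so they commute with differentiation.

### 2.1 Notation

We write $\|W\|_{2,4}=(\sum_r\|w_r\|_2^4)^{1/4}$, and $\|W\|_F$ for the Frobenius norm. A *second-order stationary point* (SOSP) of $F$ is a point where $\nabla F=0$ and $\nabla^2F\succeq0$. The symbol $\widetilde O$ hides constants and logarithmic factors. All approximation errors will be expressed through

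$$
\eta(B):=C\,\big(K^2B_xB+B_x^3B^3\big)\,m^{-1/4}.
$$

## 3 Testing stationarity via one operator

Fix a reference matrix $W_\star=[w_{\star,1},\dots,w_{\star,m}]$. Let $\partial_r=w_{\star,r}^\top\nabla_{w_r}$ be the derivative that moves only neuron $r$, in the direction $w_{\star,r}$. For a $C^2$ function $F$ of $W$, define

$$
\mathcal AF:=\sum_{r=1}^m\partial_r^2F-\langle\nabla F,W\rangle,\qquad
\Gamma(F):=\sum_{r=1}^m(\partial_rF)^2 .
$$

The operator $\mathcal A$ is linear, and $\mathcal AF\ge0$ at every SOSP of $F$. Its first term equals the quantity $\mathbb E_{\Sigma'}\nabla^2F[W_\star\Sigma',W_\star\Sigma']$ used by Bai and Lee, where $\Sigma'$ is a second matrix of random signs.

**Chain rule.** For a $C^2$ function $\phi$ of one variable, $\partial_r^2\phi(F)=\phi'(F)\,\partial_r^2F+\phi''(F)(\partial_rF)^2$. Therefore

$$
\mathcal A\,\phi(F)=\phi'(F)\,\mathcal AF+\phi''(F)\,\Gamma(F). \tag{2}
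$$

Both the loss on one example and the penalty have the form $\phi(F)$, with $F$ a sum over neurons. So (2) reduces each of them to a calculation on a single neuron.

**Trapezoid rule.** A quadratic form satisfies Euler's identity $\langle\nabla F,W\rangle=2F$. The substitute for a neuron is

$$
2\big[\sigma(u+h)-\sigma(u)\big]-\sigma'(u+h)\,h=\sigma'(u)\,h+T(u,h),\qquad |T(u,h)|\le\tfrac C6|h|^3, \tag{3}
$$

which is the trapezoid rule for the integral of $\sigma'$ (Appendix A). In our application $h$ carries a random sign and $u$ does not. The terms $\sigma'(u)h$ therefore have square-root cancellation when summed over neurons.

## 4 Optimization

### 4.1 Landscape of the randomized risk

We first compute the action of $\mathcal A$ on the network output.

**Lemma 1 (Approximate Euler identity).** *Fix a training input $x$, and put $g(W)=f_{W_0+W\Sigma}(x)$ and $q=f^Q_{W_\star}(x)$. If $\|W\|_{2,4}\le B$ and $\|W_\star\|_{2,4}\le B$, then at $W$ we have*

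$$
\mathbb E_\Sigma\big|\mathcal Ag-2(q-g)\big|\le2\eta(B),\qquad\text{and}\qquad \Gamma(g)\le4\eta(B)^2\ \text{ for every }\Sigma.
$$

The proof, in Appendix B.1, sums (3) over the neurons. Convexity turns this statement about outputs into one about risks.

**Theorem 2 (Landscape of $L$).** *If $\|W\|_{2,4}\le B$ and $\|W_\star\|_{2,4}\le B$, then*

$$
\mathcal AL(W)\le2\big(L^Q(W_\star)-L(W)\big)+2\eta(B)+4\eta(B)^2 .
$$

The proof is in Appendix B.2. There is no condition on $m$ or $B$, so we may choose $B$ after seeing $W$.

For fixed $B$ and $\varepsilon\le1$, the error is at most $\varepsilon$ once $\eta(B)\le\varepsilon/6$. With $K=\widetilde O(\sqrt d)$, this recovers Theorem 2 of Bai and Lee up to logarithmic factors. The terms $d^2(B_xB)^{20}\varepsilon^{-4}$ and $d^5(B_xB)^8\varepsilon^{-2}$ in their width condition disappear, since both arose from comparing $\ell'$ at two different outputs.

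### 4.2 Landscape of the regularized risk

The error in Theorem 2 has degree six in $B$. The penalty contributes a positive term of the same degree and a negative term of degree eight.

**Lemma 3 (Effect of the penalty).** *For every $W$,*

$$
\mathcal A\,\|W\|_{2,4}^8\le56\,\|W\|_{2,4}^6\|W_\star\|_{2,4}^2-8\,\|W\|_{2,4}^8 .
$$

This is a second application of (2), given in Appendix B.3. Adding the two inequalities yields the main theorem.

**Theorem 4 (Optimization of $L_\lambda$).** *Let $B_\star,\gamma,\varepsilon>0$, and let $W_\star$ satisfy $L^Q(W_\star)\le\mathsf{OPT}$ and $\|W_\star\|_{2,4}\le B_\star$. Set*

$$
\lambda_0=2^{-12}(\gamma\,\mathsf{OPT}+\varepsilon),\qquad\lambda=\lambda_0B_\star^{-8},
$$

*and assume that*

$$
m\ge\left(\frac{2^{12}\,C\,\big(K^2B_xB_\star+B_x^3B_\star^3\big)}{\min\{1,\varepsilon\}}\right)^4. \tag{4}
$$

*Then every second-order stationary point $\widehat W\in\mathbb R^{d\times m}$ of $L_\lambda$ satisfies*

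$$
L_\lambda(\widehat W)\le(1+\gamma)\,\mathsf{OPT}+\varepsilon
\qquad\text{and}\qquad
\|\widehat W\|_{2,4}\le3\,(1+1/\gamma)^{1/8}B_\star .
$$

**Proof sketch.** The negative term of degree eight absorbs both terms of degree six, at the cost of a constant multiple of $\lambda_0$. This gives

$$
\mathcal AL_\lambda(W)\le2\big((1+\gamma)\mathsf{OPT}+\varepsilon-L_\lambda(W)\big)\qquad\text{for all }W.
$$

At an SOSP the left side is non-negative, which bounds the loss. The norm is then bounded because the penalty is at most $L_\lambda$. Appendix B.4 has the details.

**Width requirement.** For $\gamma=\Theta(1)$ the norm bound is $O(B_\star)$. Under the standing assumption of Bai and Lee, condition (4) is met once

$$
m\ge\widetilde O\Big(\big[d^4(B_xB_\star)^4+(B_xB_\star)^{12}\big]\,(1+\varepsilon^{-4})\Big).
$$

This is polynomial in $d$, $B_xB_\star$ and $\varepsilon^{-1}$, so Theorem 4 contains their theorem in full. Using (1) instead replaces $d^4$ by $\log^4(mn/\delta)$, with probability at least $1-\delta$. This improvement concerns optimization only: the width at which a good $W_\star$ exists may still depend on $d$.

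## 5 Approximate stationarity and other penalties

Algorithms that escape saddle points return approximate SOSPs. Theorem 4 covers these with unchanged constants.

**Corollary 5 (Approximate stationary points).** *Under the hypotheses of Theorem 4, its conclusions hold at every $\widehat W$ with*

$$
\|\nabla L_\lambda(\widehat W)\|_F\le\frac{\lambda_0}{B_\star m^{1/4}}
\qquad\text{and}\qquad
\nabla^2L_\lambda(\widehat W)\succeq-\frac{\lambda_0}{B_\star^2m^{1/2}}\,I .
$$

Bai and Lee remark in a footnote that any power greater than four could serve in the penalty. Our estimates confirm this and include the endpoint.

**Corollary 6 (Other powers).** *Assume also that $\ell(y,0)\le1$. For each $p\ge4$ there is a constant $c_p$, depending only on $p$, such that Theorem 4 holds for the penalty $\lambda_0B_\star^{-p}\|W\|_{2,4}^p$, with $c_p$ in place of $2^{12}$ and with norm bound $\big(c_p(1+1/\gamma)\big)^{1/p}B_\star$.*

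Both corollaries are proved in Appendix C.

## 6 Conclusion

The landscape theorem for randomized two-layer networks follows from an approximate Euler identity for the network output and one use of convexity. Working with the network directly removes the comparison between two landscapes. Keeping the error as an explicit polynomial in the norm removes the localization step.

We have not tried to optimize the dependence of the width on $\varepsilon$. It would also be interesting to know whether higher-order test operators give similar proofs for the higher-order Taylor models proposed by Bai and Lee.

## A Technical tools

### A.1 Proof of Equation (3)

Let the equality in (3) define $T$. Then $T(u,0)=0$, and

$$
\Big|\frac{\partial T}{\partial h}\Big|=\big|\sigma'(u+h)-\sigma'(u)-\sigma''(u+h)h\big|
=\Big|\int_0^h\big[\sigma''(u+t)-\sigma''(u+h)\big]\,dt\Big|\le\frac C2h^2 .
$$

Integrating in $h$ gives the bound. ∎

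## B Proofs for Section 4

### B.1 Proof of Lemma 1

Write

$$
u_r=w_{0,r}^\top x,\qquad h_r=\Sigma_{rr}\,w_r^\top x,\qquad s_r=w_{\star,r}^\top x,\qquad\beta=B_xB .
$$

Then $|u_r|\le K$ and $\|h\|_4,\|s\|_4\le\beta$. Hölder's inequality gives

$$
\|h\|_2,\ \|s\|_2\le m^{1/4}\beta,\qquad
\sum_r|h_r|^3,\ \sum_r|h_r|s_r^2,\ \sum_rh_r^2|s_r|\le m^{1/4}\beta^3. \tag{5}
$$

Since $f_{W_0}\equiv0$ and $\Sigma_{rr}^2=1$, we have

$$
g=\frac1{\sqrt m}\sum_ra_r\big[\sigma(u_r+h_r)-\sigma(u_r)\big],\qquad
\mathcal Ag=\frac1{\sqrt m}\sum_ra_r\big[\sigma''(u_r+h_r)s_r^2-\sigma'(u_r+h_r)h_r\big].
$$

Also $2q=m^{-1/2}\sum_ra_r\sigma''(u_r)s_r^2$. Hence, by (3),

$$
\mathcal Ag-2(q-g)=\frac1{\sqrt m}\sum_ra_r\sigma'(u_r)h_r
+\frac1{\sqrt m}\sum_ra_r\Big(T(u_r,h_r)+\big[\sigma''(u_r+h_r)-\sigma''(u_r)\big]s_r^2\Big).
$$

The summands of the first term are independent and have mean zero under $\Sigma$. By (5), its expected absolute value is at most

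$$
\Big(\frac1m\sum_r\sigma'(u_r)^2h_r^2\Big)^{1/2}\le CK^2\beta\,m^{-1/4}.
$$

For every $\Sigma$, the second term has absolute value at most

$$
\frac C{\sqrt m}\sum_r\Big(\tfrac16|h_r|^3+|h_r|s_r^2\Big)\le2C\beta^3m^{-1/4}.
$$

These two bounds add up to at most $2\eta(B)$, which proves the first claim.

For the second claim,

$$
|\partial_rg|=m^{-1/2}|\sigma'(u_r+h_r)s_r|\le2Cm^{-1/2}(K^2+h_r^2)|s_r|.
$$

The triangle inequality, the bound $\|\cdot\|_2\le\|\cdot\|_1$ and (5) give

$$
\Gamma(g)^{1/2}\le\frac{2C}{\sqrt m}\Big(K^2\|s\|_2+\sum_rh_r^2|s_r|\Big)\le2\eta(B).\qquad∎
$$

### B.2 Proof of Theorem 2

Fix an example $(x,y)$ and the signs $\Sigma$. We use (2) with $|\ell'|\le1$ and $\ell''\le1$, and then convexity:

$$
\begin{aligned}
\mathcal A\,\ell(y,g)
&\le2\ell'(y,g)(q-g)+\big|\mathcal Ag-2(q-g)\big|+\Gamma(g)\\
&\le2\big(\ell(y,q)-\ell(y,g)\big)+\big|\mathcal Ag-2(q-g)\big|+\Gamma(g).
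\end{aligned} \tag{6}
$$

Average over $\Sigma$ and the examples, and apply Lemma 1. ∎

### B.3 Proof of Lemma 3

Let $N=\sum_r\|w_r\|_2^4$ and $S=\sum_r\|w_r\|_2^2\|w_{\star,r}\|_2^2$. We have

$$
\partial_rN=4\|w_r\|_2^2\langle w_r,w_{\star,r}\rangle,\qquad
\partial_r^2N=4\|w_r\|_2^2\|w_{\star,r}\|_2^2+8\langle w_r,w_{\star,r}\rangle^2,\qquad
\langle\nabla N,W\rangle=4N.
$$

Cauchy–Schwarz and $\|w_r\|_2^4\le N$ give

$$
\mathcal AN\le12S-4N,\qquad\Gamma(N)\le16NS,\qquad S\le\|W\|_{2,4}^2\|W_\star\|_{2,4}^2. \tag{7}
$$

By (2), $\mathcal A(N^2)=2N\,\mathcal AN+2\Gamma(N)\le56NS-8N^2$. Substituting $N=\|W\|_{2,4}^4$ and the bound on $S$ finishes the proof. ∎

### B.4 Proof of Theorem 4

For an arbitrary $W$, put $\rho=\|W\|_{2,4}/B_\star$ and $R=\max\{1,\rho\}$. Condition (4) gives $\eta(B_\star)\le2^{-12}\min\{1,\varepsilon\}\le\min\{1,\lambda_0\}$, so

$$
\eta(RB_\star)\le R^3\min\{1,\lambda_0\}. \tag{8}
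$$

Theorem 2 with $B=RB_\star$ therefore has error at most $6\lambda_0R^6$. Adding $\lambda$ times Lemma 3, and using $L=L_\lambda-\lambda_0\rho^8$, we obtain

$$
\mathcal AL_\lambda(W)\le2\big(\mathsf{OPT}-L_\lambda(W)\big)+\lambda_0\big(62R^6-6\rho^8\big). \tag{9}
$$

For every $\rho\ge0$,

$$
64R^6-6\rho^8\le2^{13}. \tag{10}
$$

This is clear for $\rho\le1$. For $\rho\ge1$, the left side equals $64t^3-6t^4$ with $t=\rho^2$, whose maximum $2^{13}$ is attained at $t=8$.

At an SOSP the left side of (9) is non-negative. Hence

$$
L_\lambda(\widehat W)\le\mathsf{OPT}+2^{12}\lambda_0=(1+\gamma)\,\mathsf{OPT}+\varepsilon .
$$

Since $L\ge0$, at this point we also have

$$
\rho^8\le\frac{L_\lambda(\widehat W)}{\lambda_0}\le2^{12}\Big(1+\frac{\mathsf{OPT}}{\gamma\,\mathsf{OPT}+\varepsilon}\Big)\le2^{12}(1+1/\gamma).
$$

The norm bound follows because $2^{12/8}<3$. ∎

## C Proofs for Section 5

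We use the notation $\rho,R$ of Appendix B.4, evaluated at $\widehat W$.

### C.1 Proof of Corollary 5

Since $\|\cdot\|_F\le m^{1/4}\|\cdot\|_{2,4}$, the hypotheses give

$$
\mathcal AL_\lambda(\widehat W)\ge-\frac{\lambda_0\|W_\star\|_F^2}{B_\star^2m^{1/2}}-\frac{\lambda_0\|\widehat W\|_F}{B_\star m^{1/4}}\ge-\lambda_0(1+\rho)\ge-2\lambda_0R^6 .
$$

Together with (9) and (10), this again yields $L_\lambda(\widehat W)\le\mathsf{OPT}+2^{12}\lambda_0$. The norm bound follows as before. ∎

### C.2 Proof of Corollary 6

The objective is now $F=L+\lambda_0\rho^p$. Define

$$
c_p=\frac12\sup_{t\ge0}\Big\{6\max\{1,t\}^3+p(p-1)t^{p-2}-(p-2)t^p\Big\}\in[3,\infty).
$$

Let $\widehat W$ be an SOSP of $F$, and write $\eta=\eta(RB_\star)$. The modified width condition still implies (8).

We first check that $\eta\le1$. For $\rho\le1$ this follows from (8). For $\rho\ge1$, average (6) with the reference matrix $0$ in place of $W_\star$, so that $q=0$ and $\Gamma(g)=0$. Stationarity, Lemma 1 and $\ell(y,0)\le1$ give

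$$
p\lambda_0\rho^p=-\langle\nabla L(\widehat W),\widehat W\rangle\le2+2\eta .
$$

By (8) the left side is at least $4\eta$, so $\eta\le1$.

Now return to the reference matrix $W_\star$. The error in Theorem 2 is at most $6\eta\le6\lambda_0R^3$. By (7) and (2) with $\phi(t)=t^{p/4}$,

$$
\mathcal A(\rho^p)\le p(p-1)\rho^{p-2}-p\rho^p.
$$

This also holds at $W=0$, where the gradient and Hessian of the penalty vanish. Adding the two bounds gives

$$
0\le\mathcal AF(\widehat W)\le2\big(\mathsf{OPT}-F(\widehat W)\big)+2c_p\lambda_0 .
$$

Since $c_p\lambda_0=\gamma\,\mathsf{OPT}+\varepsilon$, this is the loss bound. The norm bound follows from $\lambda_0\rho^p\le F(\widehat W)$. ∎
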